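\documentclass[letterpaper,10pt,conference]{IEEEtran}

\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}
\newcommand{\done}{\null\hfill$\blacksquare$}
\newcommand{\exdone}{\null\hfill$\square$}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\begin{document}

\title{How much dry friction can synergistic\\ position feedback imitate
with $N$ modes?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A synergistic hybrid controller that switches among $N$ potential
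functions removes energy from a mechanical system at every jump, although
it never reads the velocity. We determine how much it can remove. For full
actuation on a compact $n$-manifold, with convex force limits imposed on
the flow set, we characterize the rate-independent dissipation that can be
guaranteed, up to an arbitrarily small error, along all paths obeying given
bounds on speed and acceleration. The answer is given by Minkowski averages
of polytopes with at most $N$ vertices. With a state-dependent gap, the
synergistic logic does as well as a supervisor that knows the velocity and
chooses among any $N$ force fields. Under a Euclidean unit force bound, the
best isotropic friction is half the largest mean width of an $N$-vertex
polytope in the unit ball, so any fixed friction level costs exponentially
many modes in $n$. Under separate unit bounds on $n\geq2$ orthogonal axes,
two modes give exactly $1/\sqrt2$, and four modes give $1$, which no
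controller can exceed. The 3-D pendulum serves as a running example.
\end{abstract}

\section{Introduction}

Hybrid controllers for mechanical systems usually divide their work in
two. A logic variable selects a potential function so as to remove unwanted
equilibria, and a separate term, fed by the velocity or by a substitute for
it, removes energy.

Mayhew, Sanfelice, and Teel \cite{MST} organize such designs around
synergistic Lyapunov function and feedback (SLFF) pairs. Their logic jumps
to the lowest Lyapunov function when the available decrease reaches a gap
$\delta$, which they allow to depend on the state. For the 3-D pendulum,
backstepping gives them a damping torque $-\Xi(\omega)$ and a logic that
reads only the position. This logic is dissipative too: each jump lowers
the energy by at least $\delta$. We ask how good a damper the logic can be.
Given $N$ modes and a limit on the force, what dissipation can it guarantee
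with $\Xi=0$? A logic driven by position does not sense how fast a path is
traversed, so the proper comparison is with dry friction.

Earlier velocity-free designs give the controller continuous states, such
as a filter \cite{Loria} or an auxiliary system on the configuration group
\cite{BT,Lin}, or they give a finite automaton a clock
\cite{Artstein,LNP}. Relay-based damping with one degree of freedom is
studied in \cite{Bisoffi}. In physics, climbing one potential and dropping
to another is the mechanism of Sisyphus cooling \cite{DCT}, and the
emergence of dry friction from a finely corrugated energy goes back to
Prandtl \cite{Prandtl}; see \cite{Mielke} for a rigorous treatment.
Feedback that knows the state and takes finitely many values leads to
covering problems \cite{BL}. To our knowledge, the dissipation available
from a given number of modes has not been determined.

Section~\ref{sec:setup} sets up the problem for fully actuated systems on
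compact manifolds. Dissipation is measured along all paths of bounded speed
and acceleration, so the inertia and the other forces play no role, and an
arbitrarily small error is allowed. We obtain the following results.

$\bullet$ A dissipation function is attainable with $N$ modes if and only
if, at each point, it lies below the support function of a Minkowski
average of admissible polytopes with at most $N$ vertices. Neither
nonpotential force fields nor a velocity measurement in the logic enlarge
this class. See Section~\ref{sec:main}.

$\bullet$ For isotropic friction the answer depends sharply on the shape of
the force limit. A ball leads to a mean width problem and to a number of
modes exponential in the dimension. A cube leads to the best constant in
Khintchine's inequality, and two bits are as good as full state feedback.
See Section~\ref{sec:iso}.

$\bullet$ The switched force itself can be made to converge weakly to a dry
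friction force wherever the velocity is nonzero. For a free mechanical
system we also bound the time needed to brake from any speed to a
prescribed small one. See Section~\ref{sec:loop}.

The construction is described in Section~\ref{sec:constr}. Its main step
makes the synergistic logic find the most opposing of $N$ forces, and keep
it, without any spare mode. We borrow three standard ideas: reading a
direction from the order in which two marks are passed, as in an
incremental encoder; lamination, from the calculus of variations
\cite{Muller}; and Weyl's criterion for equidistribution. Proofs are in the
appendices.

{\em Notation and terminology:}
$\B$ is the closed unit ball of $\R^n$ and $\T=\R/\Z$. A {\em body} is a
nonempty compact convex set, and bodies carry the Hausdorff metric. The
support function $h_Z(v)=\max_{F\in Z}\ip{F}{v}$ is linear in $Z$ under
nonnegative Minkowski combinations, and the bodies contained in a given
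body form a compact space \cite{Schneider}. For a unit vector $u$, let
\[
Z^\eps(u)=\{F:\ \dist(F,Z)\leq\eps,\ \ip{F}{u}\geq h_Z(u)-\eps\}.
\]
A {\em path} is a $\mathcal C^1$ map on a compact interval with Lipschitz
velocity. A {\em curve} is a path of unit speed, and its {\em curvature} is
the norm of its covariant acceleration. Gradients are taken with the mode
held fixed. Constants in $O(\cdot)$ depend only on the manifold and the
force limits.

\section{Synergistic position feedback}
\label{sec:setup}

Let $M$ be a compact Riemannian $n$-manifold without boundary. The metric
identifies forces with tangent vectors, and it need not be the kinetic
energy metric. For $z\in M$, let $\U_z\subset T_zM$ be a body that depends
continuously on $z$ and has the origin in its interior. The controller may
apply the force $-F$ for any $F\in\U_z$, and it then extracts the power
$\ip{F}{\dot z}$. These assumptions hold throughout.

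Let $Q=\{0,\dots,N-1\}$ with $N\geq2$. Given a smooth function
$V:Q\times M\to\R$ and a continuous function
$\delta:Q\times M\to\R_{>0}$, put
\[
\mu_V(q,z)=V(q,z)-\min_{s\in Q}V(s,z).
\]
The controller of \cite[Sec.~III]{MST} with gradient feedback is
\begin{equation}
\begin{aligned}
F&=\nabla V(q,z), & C&=\{\mu_V\leq\delta\},\\
q^+&\in\{s:\mu_V(s,z)=0\}, & D&=\{\mu_V\geq\delta\},
\end{aligned}
\label{eq:ctrl}
\end{equation}
with flow set $C$ and jump set $D$. We call it a {\em synergistic position
feedback}. It is {\em admissible} if $\nabla V(q,z)\in\U_z$ for all
$(q,z)\in C$. Outside $C$ the force is never applied, and it may be
saturated.

A {\em response} to a path $z(\cdot)$ is a piecewise constant signal
$q(\cdot)$, with arbitrary initial value, such that $(q,z)\in C$ between
jumps and each jump starts in $D$ and obeys \eqref{eq:ctrl}. Every path has
a response, because $\mu_V=0$ after a jump and $\min\delta>0$. The energy
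extracted on $[0,T]$ is
\[
\int_0^T\!\ip{\nabla V(q,z)}{\dot z}\,dt
=V(q,z)\Big|_0^T+\sum_{\text{jumps}}\mu_V .
\]
In our designs $V$ is uniformly small, so essentially all of this energy
leaves through the jumps.

A {\em dissipation function} is a continuous map $\Delta:TM\to\R_{\geq0}$
with $\Delta(z,\lambda v)=\lambda\Delta(z,v)$ for $\lambda\geq0$. An {\em
$\eps$-test path} is a path $z:[0,1]\to M$ whose speed and acceleration are
at most $1/\eps$. We say that $\Delta$ is {\em attainable with $N$ modes}
if, for every $\eps>0$, some admissible feedback \eqref{eq:ctrl} satisfies
\begin{equation}
\int_0^1\ip{\nabla V(q,z)}{\dot z}\,dt\geq\int_0^1\Delta(z,\dot z)\,dt-\eps
\label{eq:attain}
\end{equation}
for every $\eps$-test path and every response.

\begin{example}[3-D pendulum]
\label{ex:1}
Consider a rigid body on a pivot, with attitude $R\in M=\mathrm{SO}(3)$:
\begin{equation}
\dot R=R[\omega]_\times,\qquad
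J\dot\omega=J\omega\times\omega+mg\,\nu\times R^\top e_3+\tau .
\label{eq:pend}
\end{equation}
Here $[\omega]_\times y=\omega\times y$, $J$ is the inertia, $mg$ is the
weight, and $\nu$ locates the center of mass. Unlike \cite{MST}, we measure
the full attitude, since the direction of gravity does not reveal spin
about the vertical. Give $M$ the metric in which the speed is $|\omega|$,
and let $\tau=-F$. If $\beta|\omega|$ is attainable, the logic alone can
extract nearly as much energy as the damping term
$\Xi(\omega)=\beta\omega/|\omega|$. \exdone
\end{example}

\section{Attainable dissipation}
\label{sec:main}

For a body $\U$, let $\ZZ_N(\U)$ be the closure of the set of finite
Minkowski averages
\[
\sum_a\lambda_aP_a,\qquad \lambda_a\geq0,\quad\sum_a\lambda_a=1,
\]
in which each $P_a$ is the convex hull of at most $N$ points of $\U$. This
is a compact, convex family of subsets of $\U$. For $N=2$ its members are
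zonoids.

\begin{theorem}
\label{thm:main}
For a dissipation function $\Delta$ and $N\geq2$, the following are
equivalent.
\begin{enumerate}
\item[(a)] $\Delta$ is attainable with $N$ modes.
\item[(b)] For every $\eps>0$ there are $N$ continuous vector fields
$\alpha_q$, with $\alpha_q(z)\in\U_z$, such that every $\eps$-test path
satisfies
\[
\int_0^1\max_{q\in Q}\ip{\alpha_q(z)}{\dot z}\,dt
\geq\int_0^1\Delta(z,\dot z)\,dt-\eps .
\]
\item[(c)] For every $z\in M$ there is $Z\in\ZZ_N(\U_z)$ such that
$\Delta(z,v)\leq h_Z(v)$ for all $v\in T_zM$.
\end{enumerate}
\end{theorem}

Condition (b) describes an ideal supervisor, which knows the velocity and
picks the best of $N$ arbitrary force fields at every instant. It bounds
every hybrid feedback whose force is a continuous function of $(q,z)$,
whatever its logic. By Theorem~\ref{thm:main}, nothing is lost when the
fields must be gradients, the logic sees only the position, and every jump
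must go to the lowest potential.

The proof relies on the state dependence of $\delta$. We do not know
whether a constant gap would suffice. The potentials become finer and the
gap smaller as $\eps\to0$, so no robustness margin uniform in $\eps$ is
claimed.

The mean of $h_Z$ over the unit sphere is continuous and linear in $Z$, and
it increases strictly under proper inclusion. It follows from (c) that the
full authority $\Delta(z,\cdot)=h_{\U_z}$ is attainable exactly when each
$\U_z$ is a polytope with at most $N$ vertices.

\section{Isotropic friction}
\label{sec:iso}

Let $\beta_N$ be the largest $\beta$ for which $\Delta(z,v)=\beta|v|$ is
attainable with $N$ modes. The maximum exists by Theorem~\ref{thm:main} and
the compactness of $\ZZ_N(\U_z)$.

\subsection{Under a Euclidean force bound}

With $u$ uniformly distributed on the unit sphere of $\R^n$, define
\begin{equation}
w_{n,N}=\max_{F_0,\dots,F_{N-1}\in\B}\ \E\max_q\ip{F_q}{u}.
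\label{eq:w}
\end{equation}
This is half the largest mean width of a polytope in $\B$ with at most $N$
vertices.

\begin{theorem}
\label{thm:ball}
If each $\U_z$ is the unit ball, then $\beta_N=w_{n,N}$. In particular,
$\beta_N=(N/\pi)\sin(\pi/N)$ on every surface, and in every dimension
\[
\beta_N\geq\beta\geq0\quad\Longrightarrow\quad N\geq e^{n\beta^2/2}.
\]
For fixed $b>0$ and $N=\lceil2^{bn}\rceil$, one has
$w_{n,N}\to\sqrt{1-2^{-2b}}$ as $n\to\infty$.
\end{theorem}

Thus $\beta_N$ does not depend on the topology or the curvature of $M$. The
estimates of $w_{n,N}$ are classical. The limit, for $b$ bits of logic per
degree of freedom, is a form of Shannon's rate--distortion law
\cite{Shannon}.

\subsection{Under separate bounds on the axes}

\begin{theorem}
\label{thm:cube}
Let $n\geq2$ and suppose that each $\U_z$ is the cube $[-1,1]^n$ in some
orthonormal basis of $T_zM$. Then
\[
\beta_2=1/\sqrt2,\qquad \beta_N=1\quad\text{for all }N\geq4 .
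\]
\end{theorem}

No controller of any kind guarantees more than $\beta=1$ here, as motion
along one axis shows. The lower bounds use Szarek's sharp form of
Khintchine's inequality \cite{Szarek}: for independent uniform signs
$\sigma_i$ and real numbers $a_i$,
\begin{equation}
\E\Big|\sum_i\sigma_ia_i\Big|\geq\frac1{\sqrt2}\Big(\sum_ia_i^2\Big)^{1/2}.
\label{eq:szarek}
\end{equation}
We do not compute $\beta_3$ for the cube.

\begin{example}[3-D pendulum]
Under the bound $|\tau|\leq1$ we have $\beta_2=1/2$ and
$\beta_3=3\sqrt3/8$, since the spherical mean of the support function of a
planar body in $\R^3$ is one eighth of its perimeter. No finite $N$ gives
$\beta_N=1$. Under the bounds $|\tau_i|\leq1$, two modes attain
$|\omega|/\sqrt2$ and four attain $|\omega|$. Eight modes are necessary and
sufficient for $|\omega_1|+|\omega_2|+|\omega_3|$. \exdone
\end{example}

\section{The limiting force and the closed loop}
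\label{sec:loop}

Dry friction with friction body $Z$ opposes a velocity $v\neq0$ by an
element of $Z$ that maximizes $\ip{F}{v}$. Our feedbacks reproduce this
force, as well as its power.

\begin{theorem}
\label{thm:force}
Let $Z(z)\in\ZZ_N(\U_z)$ contain the origin and depend continuously on $z$.
There are admissible feedbacks $(V_k,\delta_k)$ with $N$ modes and with
$V_k\to0$ uniformly that have the following property. Let paths
$z_k:[0,T]\to M$ with uniformly bounded acceleration converge to $z$ in
$\mathcal C^1$, let $q_k$ be responses, and let $\nabla V_k(q_k,z_k)$
converge to $F$ weakly in $L^2$, in local coordinates. Then
\[
F(t)\in Z(z(t)),\qquad \ip{F(t)}{\dot z(t)}=h_{Z(z(t))}(\dot z(t))
\]
for almost every $t$ with $\dot z(t)\neq0$.
\end{theorem}

\begin{example}[3-D pendulum]
Let $|\tau|\leq1$. The proof of Theorem~\ref{thm:ball} shows that
$\beta_N\B\in\ZZ_N(\B)$. Apply the corresponding feedbacks to
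\eqref{eq:pend}, from a fixed initial state. On $[0,T]$ the velocities,
accelerations, and torques are uniformly bounded, so every subsequence has
a further subsequence that converges as in Theorem~\ref{thm:force}. Each
limit solves \eqref{eq:pend} with $\tau=-\beta_N\omega/|\omega|$ at almost
all times when $\omega\neq0$. The same controllers serve for every $J$,
$m$, and $\nu$. \exdone
\end{example}

The next result is global in the initial velocity. In it, the metric is the
kinetic energy metric.

\begin{theorem}
\label{thm:brake}
Let $0<\beta<\beta_N$ and $\bar v>0$. There is an admissible feedback
\eqref{eq:ctrl} with $N$ modes for the system
$\dot z=v$, $\nabla_t v=-F$ such that every maximal solution has finitely
many jumps, is defined for all $t\geq0$, and satisfies
\[
|v(t)|\leq\bar v\qquad\text{for all }t\geq|v(0)|/\beta .
\]
\end{theorem}

We do not claim that this braking time is optimal. The necessity part of
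Theorem~\ref{thm:main} concerns all test paths, whereas a controller tuned
to one plant might steer it onto favorable ones.

\section{Construction from patterns}
\label{sec:constr}

\subsection{Patterns in Euclidean space}

Fix a body $\U\subset\R^n$. A {\em pattern} consists of a smooth function
$W:Q\times\R^n\to\R$, bounded and with bounded gradient, and closed {\em
gates} $\Gamma_q\subset\R^n$ such that $\mu_W(q,\cdot)>0$ on $\Gamma_q$. Its
responses are defined as before: mode $q$ may flow outside $\inte\Gamma_q$,
and on $\Gamma_q$ it may jump to a minimizer of $W(\cdot,z)$.

Let $Z\subset\U$ be a body and let $p\in Z$. A pattern {\em realizes
$(Z,p)$ with accuracy $\eps$} if
\begin{enumerate}
\item[(P1)] $p+\nabla W(q,z)\in\U+\eps\B$ whenever $z\notin\inte\Gamma_q$;
\item[(P2)] there are $L,\Lambda>0$ such that every curve
$\gamma:[0,L]\to\R^n$ of curvature at most $\Lambda$, and every response,
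satisfy
\[
p+\frac1L\int_0^L\nabla W(q,\gamma)\,dt\in Z^\eps(\dot\gamma(0)).
\]
\end{enumerate}
The pair $(Z,p)$ is {\em realizable} if every accuracy $\eps>0$ can be
achieved. The vector $p$ is a slope common to all modes.

We use two operations. {\em Rescaling} replaces $W$ and $\Gamma_q$ by
$\ell W(q,z/\ell)$ and $\ell\Gamma_q$. It keeps the accuracy, multiplies
$L$ and $\sup|W|$ by $\ell$, and divides $\Lambda$ by $\ell$. {\em Cutting
off} by a smooth $\chi:\R^n\to[0,1]$ with bounded gradient, for $\eps<1$,
gives the pattern
\begin{equation}
\chi W,\quad \Gamma_q\cap\{\chi\geq\chi_0\},\qquad
\chi_0=\frac{\eps}{1+\sup|\nabla W|}.
\label{eq:cut}
\end{equation}
It agrees with the original on the interior of $\{\chi=1\}$. If we first
rescale so that $|W||\nabla\chi|\leq\eps$, it satisfies (P1) with $2\eps$.
Indeed, outside the interior of the new gate, either
$z\notin\inte\Gamma_q$, and then $p+\chi\nabla W\in\U+\eps\B$ by convexity,
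or $\chi\leq\chi_0$, and then $|\chi\nabla W|\leq\eps$.

\subsection{Nonresonant phases}

A pattern must work on every line, so no line may run along its gates. We
therefore bend the gates slightly. A {\em phase} is a map
$\Theta:\R^n\to\R^d$ that is the sum of a linear map and a smooth
$\Z^n$-periodic map. It is {\em nonresonant} if, for each
$a\in\Z^d\setminus\{0\}$, the derivative of $a\cdot\Theta$ along any line
has only isolated zeros.

\begin{lemma}
\label{lem:phase}
Every linear map can be made a nonresonant phase by adding a periodic map
of arbitrarily small $\mathcal C^1$ norm. If $\Theta$ is nonresonant, the
following limits are uniform over straight curves $\gamma:[0,1]\to\R^n$,
where $\xi=\frac{d}{dt}\Theta(\gamma)$.
\begin{enumerate}
\item[(i)] For $a\in\Z^d\setminus\{0\}$, the measure of
$\{t:|a\cdot\xi(t)|\leq\varsigma\}$ tends to zero as $\varsigma\to0$.
\item[(ii)] For continuous $\varphi:\T^d\times\R^d\to\R$, as $k\to\infty$,
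\[
\int_0^1\!\Big[\varphi(k\Theta(\gamma),\xi)
-\int_{\T^d}\varphi(x,\xi)\,dx\Big]dt\to0 .
\]
\end{enumerate}
\end{lemma}

\subsection{Sorting and mixing}

\begin{lemma}
\label{lem:sort}
If $F_0,\dots,F_{N-1}\in\U$ and $P$ is their convex hull, then $(P,F_0)$ is
realizable.
\end{lemma}

Relative to mode $0$, mode $s$ is given a sawtooth potential of slope
$F_s-F_0$. Each cliff of the sawtooth is covered by a gate from $s$ to $0$,
and just beyond it lies a gate from $0$ to $s$. The order in which these
two gates are passed compares $\ip{F_s}{\dot z}$ with $\ip{F_0}{\dot z}$.
In thin layers, each other mode takes a turn in the role of mode $0$. After
one round the logic holds the best mode, and later comparisons return it to
that mode.

\begin{lemma}
\label{lem:mix}
The realizable pairs form a closed convex set. Consequently, $(Z,p)$ is
realizable whenever $p\in Z\in\ZZ_N(\U)$.
\end{lemma}

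Patterns with $p=0$ can be cut off and placed side by side on $M$. A
suitable gap then turns their gates into the jump set.

\begin{proposition}
\label{prop:M}
Let $0\in Z(z)\in\ZZ_N(\U_z)$ for all $z\in M$, with no continuity assumed,
and let $\eps>0$. There is an admissible feedback \eqref{eq:ctrl} with
$|V|\leq\eps$ and the following property. Every curve of length at most $1$
and curvature at most $1/\eps$ is covered, apart from a set of length at
most $\eps$, by finitely many nonoverlapping arcs. Each arc lies within
$\eps$ of some point $z_i$. In normal coordinates at $z_i$, its tangent
stays within $\eps$ of a unit vector $u$, and for every response the mean
of $\nabla V$ over the arc belongs to $Z(z_i)^\eps(u)$.
\end{proposition}

\section{Appendices}

The theorems are derived from Proposition~\ref{prop:M}. The proofs of the
lemmas and of the proposition come afterwards and do not use the theorems.

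\subsection{Proof of Theorem \ref{thm:main}}

{\em (a) implies (b).} Let $\alpha_q(z)$ be the point of $\U_z$ nearest to
$\nabla V(q,z)$. These fields are continuous and equal $\nabla V$ on $C$.
Since every path has a response, \eqref{eq:attain} gives (b).

{\em (b) implies (c).} Work in normal coordinates at $z_0$. For small
$r>0$, take the fields of (b) with $\eps=r^3$. Let $P(x)$ be the convex
hull of the nearest-point projections of the $N$ vectors $\alpha_q(x)$ onto
$\U_{z_0}$. For $|x|\leq r$ and $|u|=1$, the path $t\mapsto x+tr^2u$ is an
$\eps$-test path. Divide the inequality in (b) by $r^2$. By continuity of
the metric, of $\U_z$, and of $\Delta$,
\[
\int_0^1h_{P(x+tr^2u)}(u)\,dt\geq\Delta(z_0,u)-o(1)
\]
as $r\to0$, uniformly in $x$ and $u$. Average over $x\in r\B$. Translating
this ball by at most $r^2$ changes the average by $O(r)$. By Riemann sums,
the average of $h_{P(x)}$ over $r\B$ is the support function of some
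$Z_r\in\ZZ_N(\U_{z_0})$. Hence $h_{Z_r}(u)\geq\Delta(z_0,u)-o(1)$ for all
unit $u$. Any limit point of $Z_r$ satisfies (c).

{\em (c) implies (a).} Choose $Z(z)$ as in (c). It contains the origin
because its support function is nonnegative. Apply
Proposition~\ref{prop:M}. On each of its arcs, the work per unit length is
at least
\[
h_{Z(z_i)}(u)-O(\eps)\geq\Delta(z_i,u)-O(\eps).
\]
The force is bounded on the rest of the curve, and $\Delta$ is uniformly
continuous on bounded sets. Longer curves can be cut into pieces of length
at most one. So for every $\eps_1>0$ there is an admissible feedback with
$|V|\leq\eps_1$ such that
\begin{equation}
\int_0^\ell\ip{\nabla V}{\dot\gamma}\,dt\geq
\int_0^\ell\Delta(\gamma,\dot\gamma)\,dt-\eps_1(1+\ell)
\label{eq:star}
\end{equation}
for all curves $\gamma$ of any length $\ell$ and curvature at most
$1/\eps_1$, and all responses.

Now fix $\eps$. Choose $\varsigma>0$ so small that times with
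$|\dot z|\leq\varsigma$ contribute at most $\eps/2$ to the difference of
the integrals in \eqref{eq:attain}. Split $[0,1]$ into $K$ intervals of
length at most $\varsigma\eps/2$. If the speed of an $\eps$-test path
exceeds $\varsigma$ somewhere in one of them, it is at least $\varsigma/2$
throughout, and the curvature there is at most $4/(\eps\varsigma^2)$.
Responses and both integrals are invariant under reparametrization by arc
length. Thus, for small $\eps_1$, \eqref{eq:star} applies on these
intervals, with total error at most $\eps_1(K+1/\eps)\leq\eps/2$. \done

\subsection{Proof of Theorem \ref{thm:ball}}

The inequality $\E\,h_Z(u)\leq w_{n,N}$ holds for polytopes in $\B$ with at
most $N$ vertices. By linearity and continuity it holds on $\ZZ_N(\B)$.
Theorem~\ref{thm:main} gives $\beta_N\leq w_{n,N}$. Conversely, average the
images of an optimal polytope under the orthogonal group, with respect to
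Haar measure. The result lies in $\ZZ_N(\B)$ and has support function
$w_{n,N}|v|$. Hence it equals $w_{n,N}\B$, and $\beta_N=w_{n,N}$.

For $n=2$, $\E\,h_P(u)$ is the perimeter of $P$ divided by $2\pi$, and the
regular inscribed $N$-gon has the largest perimeter. In any dimension, the
even moments of $u_1$ are at most those of a centered Gaussian of variance
$1/n$, so $\E\,e^{\lambda\ip{F}{u}}\leq e^{\lambda^2/(2n)}$ for $F\in\B$.
Jensen's inequality gives $\lambda w_{n,N}\leq\ln N+\lambda^2/(2n)$. Take
$\lambda=nw_{n,N}$ to obtain $\ln N\geq nw_{n,N}^2/2$.

Finally, for fixed $t\in(0,1)$, the cap $\{u_1\geq t\}$ has probability
$c_n=(1-t^2)^{n/2+o(n)}$. If $t^2>1-2^{-2b}$, then $Nc_n\to0$, and the
union bound gives $w_{n,N}\leq t+o(1)$. If $t^2<1-2^{-2b}$, then
$(1-c_n)^N\to0$, and independent uniform unit vectors $F_q$ give
$w_{n,N}\geq t-o(1)$. \done

\subsection{Proof of Theorem \ref{thm:cube}}

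Let $P=\conv\{F_0,F_1\}$ lie in the cube and put $c=(F_0-F_1)/2$. The mean
of $h_P$ over the four unit vectors $(\pm e_1\pm e_2)/\sqrt2$ is
\[
\frac{|c_1+c_2|+|c_1-c_2|}{2\sqrt2}
=\frac{\max\{|c_1|,|c_2|\}}{\sqrt2}\leq\frac1{\sqrt2}.
\]
This bound passes to $\ZZ_2$, so $\beta_2\leq1/\sqrt2$.

Let $\sigma,\sigma'$ be independent uniform vertices of the cube, and write
$S=\ip{\sigma}{v}$ and $S'=\ip{\sigma'}{v}$. The average of the segments
$\conv\{\pm\sigma\}$ lies in $\ZZ_2$. Its support function is
$\E|S|\geq|v|/\sqrt2$, by \eqref{eq:szarek}. The average of the sets
$\conv\{\pm\sigma,\pm\sigma'\}$ lies in $\ZZ_4$. Its support function is
\begin{align*}
\E\max\{|S|,|S'|\}&=\tfrac12\E\big(|S+S'|+|S-S'|\big)\\
&=\E|S+S'|\geq|v|,
\end{align*}
by \eqref{eq:szarek} with $2n$ signs. Since $h_Z(e_1)\leq1$ for every body
$Z$ in the cube, Theorem~\ref{thm:main} gives the result. \done

\subsection{Proof of Theorem \ref{thm:force}}

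Use Proposition~\ref{prop:M} with $\eps=1/k$. Let $t_0<T$ be a Lebesgue
point of $F$ with $\dot z(t_0)\neq0$, put $u=\dot z(t_0)/|\dot z(t_0)|$,
and work in normal coordinates at $z(t_0)$. Fix $\eps'>0$. On a short
interval $I=[t_0,t_0+\vartheta]$ and for large $k$, the paths $z_k$ have
length at most $1$ and uniformly bounded curvature. Their positions and
velocities are as close as we wish to those of $z$ at $t_0$.

By Proposition~\ref{prop:M}, the continuity of $Z(\cdot)$, and convexity,
the mean of $\nabla V_k$ over $I$ with respect to arc length lies in
$Z(z(t_0))^{\eps'}(u)$ when $\vartheta$ is small and $k$ is large. The speed
is nearly constant on $I$ and the force is bounded, so the mean with
respect to time lies in $Z(z(t_0))^{2\eps'}(u)$. Let $k\to\infty$, then
$\vartheta\to0$, then $\eps'\to0$. We obtain $F(t_0)\in Z(z(t_0))^0(u)$,
which is the assertion. \done

\subsection{Proof of Theorem \ref{thm:brake}}

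Put $\varsigma=\bar v/2$ and let $c$ bound the norm on all the sets $\U_z$.
Take the feedback of \eqref{eq:star} for $\Delta=\beta_N|v|$, with
\[
\eps_1\leq\min\{\beta_N-\beta,\ \varsigma^2/2,\ \varsigma^2/c\}.
\]
The energy $|v|^2/2+V$ is constant during flows and drops by at least
$\min\delta$ at each jump. So solutions are bounded and have finitely many
jumps. Since $C\cup D=Q\times M$, maximal solutions exist for all $t\geq0$.

Suppose that $|v|\geq\varsigma$ on $[0,t_1]$, and let $\ell(t)$ be the
length traveled during $[t,t_1]$. The curvature is at most
$c/\varsigma^2\leq1/\eps_1$. Hence \eqref{eq:star} gives
\[
\tfrac12|v(t)|^2\geq\tfrac12|v(t_1)|^2+\beta\ell(t)-\eps_1\geq\beta\ell(t).
\]
Therefore $\dot\ell\leq-\sqrt{2\beta\ell}$, and
$t_1\leq\sqrt{2\ell(0)/\beta}\leq|v(0)|/\beta$. It follows that
$|v|\leq\varsigma$ at some time no later than $|v(0)|/\beta$. From then on,
$|v|^2\leq\varsigma^2+4\eps_1\leq\bar v^2$, since the energy does not
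increase. \done

\subsection{Proof of Lemma \ref{lem:phase}}

Let $\mathcal P$ be the span of $\cos2\pi jz_i$ and $\sin2\pi jz_i$ for
$1\leq i,j\leq n$. For any $z$ and unit $u$, the first $2n$ derivatives at
$t=0$ of $t\mapsto f(z+tu)$ take all values in $\R^{2n}$ as $f$ ranges over
$\mathcal P$. To see this, use one $i$ with $u_i\neq0$ and the Vandermonde
determinant of the $2n$ distinct nonzero frequencies $\pm2\pi ju_i$.

Fix a linear function $l$. The triples $(z,u,f)$ at which the first $2n$
derivatives of $l+f$ vanish form a submanifold of dimension
$(2n-1)+\dim\mathcal P-2n$. Its projection to $\mathcal P$ is a null set.
For $a\neq0$, the linear map $f\mapsto a\cdot f$ from $\mathcal P^d$ to
$\mathcal P$ is onto. Given a linear map $A$, it follows that $A+f$ is
nonresonant for almost every $f\in\mathcal P^d$, since there are only
countably many $a$.

(i) The measure in question is an upper semicontinuous function of
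$(\gamma(0),\dot\gamma(0))$, and it is periodic in $\gamma(0)$. It
decreases pointwise to zero as $\varsigma\downarrow0$. Dini's theorem gives
uniformity.

(ii) The values of $\xi$ lie in a compact set. By uniform approximation it
suffices to treat $\varphi=g(\xi)e^{2\pi\mathrm i\,a\cdot x}$ with $g$
smooth and $a\neq0$. Split $g$, by a smooth cutoff, into a part supported
where $|a\cdot\xi|\leq\varsigma$ and a part supported where
$|a\cdot\xi|\geq\varsigma/2$. The first integral is uniformly small by (i).
One integration by parts bounds the second by $c_\varsigma/k$, with
$c_\varsigma$ independent of $\gamma$. \done

\subsection{Proof of Lemma \ref{lem:sort}}

Fix $\eps\in(0,1/8)$. We construct a pattern of accuracy $O(\eps)$.

{\em Step 1: the phases.} Divide $\T$ into closed arcs $I_0,\dots,I_{N-1}$,
called {\em epochs}, with $|I_0|=1-\eps$ and $|I_j|=\eps/(N-1)$ for
$j\geq1$. Let $\chi:\T\to[0,1]$ be smooth, supported in $\inte I_0$, and
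equal to $1$ on an open arc $I$ of length $1-2\eps$. By
Lemma~\ref{lem:phase}, there is a nonresonant phase
$\Theta=(\theta_1,\dots,\theta_{N-1},\theta_c)$ with
\[
|\nabla\theta_s-(F_s-F_0)|\leq\eps,\qquad 1\leq s\leq N-1 .
\]
Index the coordinates of $x\in\T^N$ and $\xi\in\R^N$ in the same way, and
set $\theta_0=x_0=\xi_0=0$. Call $\xi$ {\em regular} if
\[
|\xi_s-\xi_r|>(2N/\eps)|\xi_c|>0\qquad\text{for all }r\neq s\text{ in }Q.
\]
By Lemma~\ref{lem:phase}(i), on every straight curve of length one, all
$|\xi_s-\xi_r|$ and $|\xi_c|$ exceed a fixed positive number outside a set
of times of measure at most $\eps$. Divide $\theta_c$ by a large integer,
which preserves nonresonance. We may then assume that
$\sup|\chi'|\sup|\nabla\theta_c|\leq\eps$ and that, outside those times,
$\xi(t)$ lies in a fixed compact set $\mathcal K$ of regular vectors.

{\em Step 2: the pattern.} We use small parameters $\eta,\eta'$ and a large
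parameter $k$, fixed in this order. Let $I_j^\eta$ be the closed arc
obtained by shortening $I_j$ by $\eta$ at each end. We require $\eta$ to be
so small that $\chi$ is supported in $\inte I_0^\eta$. Choose smooth
functions on $\T$ as follows.
\begin{itemize}
\item The sawtooth $\rho$ vanishes on $[0,3\eta]$ and satisfies
$0\leq\rho'\leq1$ on $[0,1-\eta]$, $\rho'=1$ on $[4\eta,1-4\eta]$, and
$\rho'\leq0$ on $[-\eta,0]$. Thus $0\leq\rho\leq1$.
\item The function $\psi$ equals $1$ outside $(0,3\eta)$ and $-1$ on
$[\eta,2\eta]$.
\item The function $a_j\geq0$ is positive exactly on $\inte I_j$.
\end{itemize}
For $s\in Q$ and $x\in\T^N$, let
\[
\widehat W_s(x)=\chi(x_c)\rho(x_s)
+\eta'\sum_{j\neq s}a_j(x_c)\,\psi(x_s-x_j).
\]
For $s\neq j$, define
\begin{align*}
A_{sj}&=\{x:\ x_c\in I_j^\eta,\ x_s-x_j\in[-\eta,0]\},\\
B_{sj}&=\{x:\ x_c\in I_j^\eta,\ x_s-x_j\in[\eta,2\eta]\}.
\end{align*}
The pattern is
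\begin{align*}
W(s,z)&=k^{-1}\widehat W_s(k\Theta(z)),\\
\Gamma_s&=\Big\{z:\ k\Theta(z)\in\bigcup_{j\neq s}(A_{sj}\cup B_{js})\Big\}.
\end{align*}
So $A_{sj}$ is a gate of mode $s$, and $B_{sj}$ is a gate of mode $j$. When
$x_c\in\inte I_j$, we have $\widehat W_j=0$ and, for $s\neq j$,
\begin{equation}
\begin{aligned}
\widehat W_s&>0&&\text{if }x_s-x_j\notin(0,3\eta),\\
\widehat W_s&<0&&\text{if }x_s-x_j\in[\eta,2\eta].
\end{aligned}
\label{eq:signs}
\end{equation}
Hence $\mu_W(s,\cdot)>0$ on $\Gamma_s$, even where gates intersect.

Given $\eta$, take $\eta'$ so small that its term contributes at most
$\eps$ to $\nabla W$. This choice does not depend on $k$. Then, with
$x=k\Theta(z)$,
\begin{equation}
\nabla W(s,z)=\chi(x_c)\rho'(x_s)(F_s-F_0)+E,
\label{eq:grad}
\end{equation}
where $|E|\leq3\eps$ whenever $\chi\rho'\in[0,1]$. If $\chi\rho'<0$, then
$x\in\inte A_{s0}$, so $z\in\inte\Gamma_s$. Otherwise $\chi\rho'\in[0,1]$.
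This proves (P1) with accuracy $3\eps$.

{\em Step 3: the logic sorts.} The {\em zone} of a pair
$\{r,s\}\subset Q$ is the closed subset of $\T^N$ where $x_s-x_r$ is within
$4\eta$ of zero. One further zone is the closed set where $x_c$ is within
$4\eta$ of an endpoint of an epoch. Jumps occur only in the zones of pairs.

Consider a path whose image $x(\cdot)$ under $k\Theta$ has the following
properties, for some $s^*\in Q$:
\begin{enumerate}
\item[(S1)] $x_c$ and all $x_s-x_r$, $r\neq s$, are strictly monotone, and
$x_{s^*}-x_r$ increases for each $r\neq s^*$;
\item[(S2)] $x(\cdot)$ is never in two zones at once, and it ends outside
all zones;
\item[(S3)] $x_c$ traverses the whole epoch $I_{s^*}$, and meanwhile each
$x_{s^*}-x_r$, $r\neq s^*$, increases by more than $1$.
\end{enumerate}
We claim that every response ends in mode $s^*$.

Consider a complete crossing of the zone of a pair. By (S2), $x_c$ stays in
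the interior of one $I_j^\eta$ during the crossing. If $j$ is not in the
pair, no gate is met. If the pair is $\{s,j\}$, the gates met are $A_{sj}$
and $B_{sj}$, so modes other than $s$ and $j$ are unaffected. By (S2) and
\eqref{eq:signs}, the unique minimizer is $j$ while $x\in A_{sj}$, and it
is $s$ while $x\in B_{sj}$. The path passes through the interiors of both
sets. So $A_{sj}$ forces mode $s$ to jump to $j$, and $B_{sj}$ forces mode
$j$ to jump to $s$. If $x_s-x_j$ increases, $B_{sj}$ is met last.
Otherwise $A_{sj}$ is met last. Thus a mode in $\{s,j\}$ leaves the zone as
$s$ in the first case and as $j$ in the second.

By (S1), a complete crossing that begins in mode $s^*$ therefore ends in
mode $s^*$. By (S2), the traversal in (S3) begins and ends outside the
zones of pairs, and all crossings after its beginning are complete. If the
mode at its beginning is $r\neq s^*$, that mode persists until the zone of
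$\{r,s^*\}$ is crossed. This happens within the epoch by (S3), and it
produces $s^*$. The claim follows.

{\em Step 4: sorting succeeds most of the time.} Let $\OO_\eta$ be the set
of $(x,\xi)\in\T^N\times\R^N$ such that $\xi$ is regular, $x_c\in I$, the
point $x$ is in no zone, and no point of the segment
\[
x-t\xi,\qquad 0\leq t\leq2/|\xi_c|,
\]
is in two zones. This set is open, and it grows as $\eta$ decreases. For
$\eta=0$ the zones are hypersurfaces whose pairwise intersections have
codimension two. For fixed regular $\xi$, the segment misses these
intersections for almost every $x$. So the slice of
$\OO=\bigcup_{\eta>0}\OO_\eta$ at $\xi$ has measure $1-2\eps$.

Approximate the indicator of $\OO$ by an increasing sequence of continuous
functions with compact support in $\OO$. By compactness of $\mathcal K$,
one of them, $\varphi$, satisfies $0\leq\varphi\leq1$ and
\[
\int_{\T^N}\varphi(x,\xi)\,dx>1-3\eps\qquad\text{for all }\xi\in\mathcal K.
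\]
Fix $\eta$ so small that $\varphi$ is supported in $\OO_\eta$, and then fix
$\eta'$.

Let $\gamma:[0,1]\to\R^n$ be a curve of curvature at most $1$. Put
$x(t)=k\Theta(\gamma(t))$ and $\xi(t)=\frac{d}{dt}\Theta(\gamma(t))$. Call
$t\geq\eps$ {\em good} if $\varphi(x(t),\xi(t))>0$. At a good time, the map
$t'\mapsto x(t-t'/k)$ differs from $x(t)-t'\xi(t)$, in the $\mathcal C^1$
norm on $[0,2/|\xi_c(t)|]$, by at most a constant times $1/k$. The constant
is independent of $\gamma$ and $t$, because $\varphi$ has compact support
in $\OO_\eta$.

For the same reason, if $k$ is large, the part of $\gamma$ just described
satisfies (S1)--(S3), with $s^*$ the maximizer of $\xi_s(t)$ over $Q$. For
(S3), note that $x_c$ moves by more than $2-\eps\geq1+|I_{s^*}|$, that
$|I_{s^*}|\geq\eps/N$, and that $\xi(t)$ is regular. By Step 3,
$q(t)=s^*$. Since $x(t)$ is in no zone and $x_c(t)\in I$, \eqref{eq:grad}
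gives $|F_0+\nabla W-F_{s^*}|\leq3\eps$. The choice of $s^*$ gives
$\ip{F_{s^*}}{\dot\gamma(t)}\geq h_P(\dot\gamma(t))-2\eps$. So, at good
times,
\begin{equation}
F_0+\nabla W(q(t),\gamma(t))\in P^{5\eps}(\dot\gamma(t)).
\label{eq:good}
\end{equation}

By Step 1 and Lemma~\ref{lem:phase}(ii), we can fix $k$ so large that also
$\int_0^1\varphi(x,\xi)\,dt\geq1-5\eps$ on all straight curves. The first
and second derivatives of $\Theta$ are bounded. Hence, for some
$\Lambda\in(0,\eps]$, this integral is at least $1-6\eps$ on all curves of
curvature at most $\Lambda$. On such a curve the good times have measure at
least $1-7\eps$, and $|\dot\gamma(t)-\dot\gamma(0)|\leq\eps$. At almost all
other times the force is bounded by (P1). Now \eqref{eq:good} gives (P2),
with $L=1$ and accuracy $O(\eps)$. \done

\subsection{Proof of Lemma \ref{lem:mix}}

A pattern that realizes a pair with accuracy $\eps$ realizes every pair
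within distance $\eps$ of it with accuracy $O(\eps)$. This gives
closedness.

Let $(Z_1,p_1)$ and $(Z_2,p_2)$ be realizable, and let
$(Z,p)=\sum_i\lambda_i(Z_i,p_i)$ with $\lambda_i>0$ and
$\lambda_1+\lambda_2=1$. Fix a small $\eps$. Take a nonresonant scalar
phase $\theta$ with $|\nabla\theta-(p_1-p_2)|\leq\eps$. By mollifying a
zigzag, we obtain a smooth $\zeta:\T\to\R$ with
$-\lambda_1\leq\zeta'\leq\lambda_2$ such that $\zeta'=\lambda_2$ on an open
arc $J_1$ and $\zeta'=-\lambda_1$ on an open arc $J_2$, where
$|J_i|\geq\lambda_i-\eps$. Put $g=k^{-1}\zeta(k\theta)$. Then $p+\nabla g$
is everywhere within $\eps$ of the segment $[p_1,p_2]$, and it is within
$\eps$ of $p_i$ where $k\theta\in J_i$.

Choose closed arcs $J_i'\subset J_i$ of length $\lambda_i-2\eps$, and
smooth $c_i:\T\to[0,1]$, supported in $J_i$ and equal to $1$ near $J_i'$.
Apply Lemma~\ref{lem:phase}(ii) to continuous approximations from below of
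the indicators of the $J_i'$. We can fix $k$, and then $\Lambda\leq\eps$,
so that every curve of length one and curvature at most $\Lambda$ spends
time at least $\lambda_i-3\eps$ in $\{k\theta\in J_i'\}$.

Take patterns $W_i$ that realize $(Z_i,p_i)$ with accuracy $\eps$. Rescale
them to have $L=1/K$, where $K$ is a large integer, and cut them off by
$\chi_i=c_i(k\theta)$ as in \eqref{eq:cut}. Let
\[
W=g+\chi_1W_1+\chi_2W_2,
\]
and take the unions of the cut-off gates. The $\chi_i$ have disjoint
supports, and adding $g$ to every mode does not change $\mu_W$. So this is
a pattern, and it satisfies (P1) with accuracy $O(\eps)$.

Divide a curve as above into $K$ equal pieces. For large $K$, any piece
that meets $\{k\theta\in J_i'\}$ lies in the interior of $\{\chi_i=1\}$,
and (P2) for $W_i$ applies to it. The mean of $p+\nabla W$ over such a
piece is in $Z_i^{O(\eps)}(\dot\gamma(0))$. For each $i$, these pieces make
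up a fraction at least $\lambda_i-3\eps$ of all pieces, and the force is
bounded on the others. Since $h_Z=\sum_i\lambda_ih_{Z_i}$, (P2) holds with
$L=1$ and accuracy $O(\eps)$. This proves convexity.

Finally, let $Z=\sum_a\lambda_aP_a$ with
$P_a=\conv\{F_{as}:s\in Q\}\subset\U$. Any $p\in Z$ can be written as
$\sum_{a,s}\lambda_a\lambda_{as}F_{as}$, with $\lambda_{as}\geq0$ and
$\sum_s\lambda_{as}=1$. Then
\[
(Z,p)=\sum_{a,s}\lambda_a\lambda_{as}\,(P_a,F_{as}).
\]
Each pair on the right is realizable by Lemma~\ref{lem:sort}, after
relabeling. Convexity and closedness give the last assertion. \done

\subsection{Proof of Proposition \ref{prop:M}}

Let $\eps'$ be a small multiple of $\eps$. Cover $M$ by finitely many open
geodesic balls $B_i$ with centers $z_i$ and radius $r\leq\eps'$, and put
$f_i=\dist(\cdot,z_i)^2/2$. Take $r$ so small that the following hold on
each ball of radius $2r$ about $z_i$. In normal coordinates, the metric is
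within $\eps'$ of the Euclidean metric in the $\mathcal C^1$ norm, and
$\U_z$ is within $\eps'$ of $\U_{z_i}$. Also,
$\frac{d^2}{dt^2}f_i(\gamma)\geq1/2$ along every curve of curvature at most
$1/\eps$. The last condition can be met because $|\nabla f_i|\leq2r$ and
the Hessian of $f_i$ tends to the metric as $r\to0$.

By this convexity, for small $\varsigma$, an arc of such a curve of length
at most $r/2$ spends time at most $2\sqrt{8\varsigma}$ in the shell
$\{|f_i-r^2/2|<\varsigma\}$. Fix $\varsigma$ so that every such curve of
length at most $1$ spends time at most $\eps/2$ in the union of the shells.
The complement of this union is a union of compact sets $K_i$ contained in
the disjoint open sets $B_i\setminus\bigcup_{j<i}\overline{B_j}$. Choose
smooth $\chi_i:M\to[0,1]$, supported in these open sets and equal to $1$
near $K_i$.

By Lemma~\ref{lem:mix}, there is a pattern $W_i$ that realizes $(Z(z_i),0)$
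with accuracy $\eps'$, for $\U=\U_{z_i}$. Rescale it finely and cut it off
by $\chi_i$ in the normal coordinates at $z_i$. Let
$V=(1-c\eps')\sum_i\chi_iW_i$, and let $\Gamma_q\subset M$ be the union of
the cut-off gates. Then $|V|\leq\eps$, and $\mu_V(q,\cdot)>0$ on
$\Gamma_q$. Outside $\inte\Gamma_q$, the gradient of $\sum_i\chi_iW_i$ is
within $O(\eps')$ of $\U_z$. All the $\U_z$ contain a ball of fixed radius
about the origin. Hence, for a constant $c$ depending only on $M$ and the
force limits, $\nabla V(q,z)\in\U_z$ outside $\inte\Gamma_q$.

Define the gap by
\[
\delta(q,z)=\frac{\mu_V(q,z)+\min\{1,\dist(z,\Gamma_q)\}}
{1+\min\{1,\dist(z,M\setminus\Gamma_q)\}} .
\]
It is continuous and positive. It exceeds $\mu_V$ outside $\Gamma_q$,
equals $\mu_V$ on the boundary of $\Gamma_q$, and is smaller than $\mu_V$
in the interior. Therefore
\[
D=\{(q,z):z\in\Gamma_q\},\quad C=\{(q,z):z\notin\inte\Gamma_q\}.
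\]
So the feedback \eqref{eq:ctrl} is admissible, and on the interior of
$\{\chi_i=1\}$ its responses are those of $W_i$.

Follow a curve as in the statement. Each time it is in some $K_i$ and is
not already in a selected arc, select the next arc of coordinate length
$L_i$, where $L_i$ is the length in (P2) for the rescaled $W_i$. Stop when
no complete arc remains. If the rescaling is fine enough, each arc lies in
the interior of $\{\chi_i=1\}$, its coordinate curvature is below the bound
in (P2), and its tangent varies by at most $\eps'$. The part of the curve
left uncovered lies in the shells or in one final incomplete arc, so its
length is at most $\eps$. Apply (P2) to each arc. Passing from the
Euclidean gradient and arc length to the Riemannian ones, and including the
factor $1-c\eps'$, changes the mean force by $O(\eps')$. This proves the
proposition. \done

\end{document}
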